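# The Stochastic Edge at Infinite Time: A Reverse Kingman Inequality for Non-Resonant Multi-Pass SGD on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory measures the stability of SGD by sending the dimension to infinity over a fixed number of epochs. Lyapunov exponents take the limits in the other order, and subadditivity bounds them only from above. We prove a matching lower bound along the nonlinear training trajectory.

The setting is single-sample, multi-pass SGD with single-index losses on Gaussian data, with $n/d\to\phi>1$. The curvature must be bounded, and bounded away from zero on most samples. The steps must be non-resonant, which any step-size jitter with a bounded density ensures. We show that every tangent frame of dimension $q_0(T)\le q\le\rho_0(T)d$, however it depends on the data and the past, grows over $T$ epochs at least at the rate of the normalized Frobenius norm of the Jacobian. The expected deficit in the rate is $O(1/\log T)$.

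Consequently, in stationarity and along subsequences on which the finite-horizon rates converge, the upper edge of the bulk Lyapunov spectrum equals the long-time limit of the Frobenius rate. The sum of the positive exponents is of order $d$ exactly when this limit is positive. The rate is given by a Volterra system driven by the law of one sample's curvature path. For ridge-regularized logistic regression with jittered steps, the hypotheses hold for all labels, all learning rates and all stationary laws.

## 1. Introduction

Whether SGD amplifies or forgets an infinitesimal perturbation is a question about an infinite product. For single-index losses, and up to a scalar weight-decay factor, this product is

$$\Phi_{0,t}=\prod_{\text{steps }m\text{ up to epoch }t}\big(I-a_m x_{i_m}x_{i_m}^\top\big),\tag{1}$$

where $a_m$ is the step size times the curvature of sample $i_m$ at the current iterate. Anonymous (2026) proposed to study (1) through the volume spanned by $q$ tangent replicas. That paper defines a *stochastic edge* by letting $d\to\infty$ and then $t\to\infty$. This is the order of limits in dynamical mean-field theory (DMFT; Celentano et al., 2021; Fan & Wang, 2026; Nishiyama & Imaizumi, 2026) and in the Volterra theory of least squares (Paquette et al., 2021). The Lyapunov exponents of an actual run, which decide stability at a minimum in Chemnitz & Engel (2025), have $t\to\infty$ first.

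Kingman's subadditivity gives one inequality between the two orders. The reverse inequality is the one needed to prove instability. It fails for general cocycles, because directions expanded in one time window can be contracted in the next.

Known ways around this use independent rotation-invariant factors (Newman, 1986; Hanin & Paouris, 2021) or added noise that moves the tangent directions (Ledrappier & Young, 1991; Blumenthal et al., 2017; Froyland et al., 2019). Multi-pass SGD has neither. After a long time the tangent frame depends on the data in an uncontrolled way. The draws that should randomize the frame also move the iterate, and so change every later Jacobian.

The same gap appears for random neural networks. Sompolinsky et al. (1988) inferred a macroscopic number of positive exponents from a positive mean-field exponent. Recent calculations of the full spectrum are at the mean-field level (Clark, 2026; Wang & Dai, 2026), and Clark identifies an exchange of limits as his main assumption.

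We prove the reverse inequality for (1) on Gaussian data at every ratio $\phi>1$, under the curvature and non-resonance conditions of Section 2.

- Theorem 3.1 compares the volume growth of an arbitrary frame with the Frobenius norm of the same Jacobian. It is uniform over the rule that generates the curvature, so it can be iterated for all time.
- Theorem 3.2 identifies the upper edge of the bulk Lyapunov spectrum with the finite-horizon exponent. This gives a necessary and sufficient condition for extensive chaos.
- Section 4 reduces that exponent to a single-sample problem and verifies the hypotheses for logistic regression with jittered steps.

Section 5 explains the proof, and the appendices give it in full.

## 2. Problem Setting and Stochastic Stability Cocycle

### 2.1. Kinematic Setup

**Assumption 2.1** (Data and sampling)**.** The rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$ are i.i.d. $\mathcal N(0,I_d/d)$, and $n/d\to\phi\in(1,\infty)$. Each sample is *drawn* at the rings of its own rate-one Poisson clock. Each draw carries an independent copy of a step-size multiplier $\xi\in[1/2,2]$.

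The drawn indices are i.i.d. uniform, and the clocks only measure time in epochs. Fix a learning rate $\eta>0$ and a weight decay $\gamma\ge0$. At a draw of $i$, SGD performs

$$\theta\leftarrow(1-\gamma/n)\,\theta-\eta\xi\,\ell_i'(x_i^\top\theta)\,x_i.\tag{2}$$

The losses $\ell_i\in C^2(\mathbb R)$ may depend on $X$ in any way. The Jacobian of (2) is

$$(1-\gamma/n)\big(I-a\,x_ix_i^\top\big),\qquad a=\xi\,b_i(t),\tag{3}$$

with $b_i(t)=\eta\,\ell_i''(x_i^\top\theta_{t-})/(1-\gamma/n)$. Except in statements about the data, $\mathbb P$ and $\mathbb E$ are taken with $X$ fixed.

**Definition 2.2** (Environment and cocycle)**.** An *environment* is any rule that specifies real numbers $b_i(t)$ as predictable functions of the clocks and multipliers. It may depend on $X$. Its cocycle $\Phi_{s,t}$ is the ordered product of the matrices (3) over the draws in $(s,t]$.

SGD from any initial point is an environment. Conditioning an environment on its past gives another one.

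**Assumption 2.3** (Bounded curvature and non-resonance)**.** There is a constant $A$ such that, for all $i$, $t$ and $r>0$,

$$|b_i(t)|\le A,\qquad \mathbb P_\xi\big(\big|1-\xi b_i(t)|x_i|^2\big|\le r\big)\le Ar.$$

The second condition says that a step is rarely close to singular. If $\xi$ has a density bounded by $K$, however narrow its support, the probability is at most $\max(8K,2)r$. For a constant step, the condition holds when $b_i(t)|x_i|^2$ stays away from $1$.

**Definition 2.4** (Non-degeneracy)**.** Appendix B fixes constants $\tau,\varepsilon_0>0$ that depend only on $\phi$. For $a_0>0$, let $\mathcal E$ be the event that

$$\#\{i:|b_i(t)|<2a_0\}\le\varepsilon_0n\tag{4}$$

at all times $t\in[0,\tau]$.

**Definition 2.5** (Growth rates)**.** A *$q$-frame* is a $d\times q$ matrix with orthonormal columns. For a matrix $Z$ with $q$ columns, put

$$\|Z\|=|Z|_{\rm F}/\sqrt q,\qquad \operatorname{vol}(Z)=\det(Z^\top Z)^{1/2}.$$

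For a stationary law $\mu$ of (2), define

$$\Lambda_T^{(d)}=\frac1T\,\mathbb E_\mu\log\|\Phi_{0,T}\|,\qquad \lambda_1+\dots+\lambda_q=\lim_{t\to\infty}\frac1t\,\mathbb E_\mu\log\big|\textstyle\bigwedge^q\Phi_{0,t}\big|_{\rm op}.$$

If $\mu$ is ergodic, then $\lambda_1\ge\dots\ge\lambda_d$ are the almost-sure Lyapunov exponents per epoch. The quantity $\|\Phi_{0,T}\|^2$ is the mean squared growth of a fresh isotropic tangent vector, which is what a finite-horizon DMFT computes.

## 3. Main Results

We work under Assumptions 2.1 and 2.3 throughout.

**Theorem 3.1** (Reverse Kingman inequality)**.** *Fix $\phi,A,a_0$. There are constants $C,T_0$ and sets $\mathcal X_d$ of data matrices, with probability tending to one, such that the following holds.*

*For every integer $T\ge T_0$ there are $q_0,\rho_0,d_0>0$ such that, for all $d\ge d_0$ and $X\in\mathcal X_d$, every environment, every $q\in[q_0,\rho_0d]$ and every $q$-frame $V$,*

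$$\mathbb E\Big(\log\|\Phi_{0,T}\|-\frac1q\log\operatorname{vol}(\Phi_{0,T}V)\Big)_+\le\frac{CT}{\log T}+T^5\,\mathbb P(\mathcal E^c).\tag{5}$$

Because $V$ and the environment are arbitrary, (5) applies conditionally in each successive window. Let $\mathcal E_j$ be the event $\mathcal E$ shifted to time $jT$. For every $K\ge1$, with no stationarity assumption,

$$\frac1q\,\mathbb E\log\operatorname{vol}(\Phi_{0,KT}V)\ge\sum_{j<K}\Big(\mathbb E\log\|\Phi_{jT,(j+1)T}\|-\frac{CT}{\log T}-T^5\,\mathbb P(\mathcal E_j^c)\Big).\tag{6}$$

**Theorem 3.2** (The infinite-time stochastic edge)**.** *For each $d$, take $X\in\mathcal X_d$ and a stationary law $\mu_d$ of (2). Suppose that $\mathbb P_{\mu_d}(\mathcal E^c)\to0$.*

*(i) For every integer $T\ge T_0$, all large $d$ and all $q\in[q_0,\rho_0d]$,*

$$\Lambda_T^{(d)}-\frac C{\log T}\ \le\ \frac{\lambda_1+\dots+\lambda_q}q\ \le\ \Lambda_T^{(d)}+\frac{\log(d/q)}{2T}.\tag{7}$$

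*(ii) The numbers $\Lambda_T^{(d)}$ are uniformly bounded. Pass to any subsequence on which $\Lambda_T^{(d)}\to\Lambda_T$ for every integer $T$. Then $\Lambda=\lim_{T\to\infty}\Lambda_T$ exists, and*

$$\lim_{\rho\downarrow0}\ \limsup_{d\to\infty}\ \big|\lambda_{\lfloor\rho d\rfloor}-\Lambda\big|=0.\tag{8}$$

In (8), the exponents are defined with $t\to\infty$ first, while $\Lambda$ is defined with $d\to\infty$ first.

**Corollary 3.3** (Sharp criterion for extensive chaos)**.** *In the setting of Theorem 3.2(ii), $\liminf_d\lambda_1\ge\Lambda$.*

1. *If $\Lambda>0$, a positive fraction of the exponents exceed $\Lambda/2$.*
2. *If $\Lambda\le0$, then $\sum_j(\lambda_j)_+=o(d)$.*
3. *If $\Lambda<0$, only $o(d)$ exponents are nonnegative.*

The lower bound in (7) also gives a finite-time certificate. If $\Lambda_T^{(d)}\ge2C/\log T$ for a single $T\ge T_0$ and all large $d$, then $\sum_j(\lambda_j)_+$ is of order $d$.

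## 4. Single-Sample Closure and Explicit Nonlinear Specialization

Divide $[0,T]$ into $N$ blocks of length $\delta$. Let $D_m(i)$ be the coefficient $a$ at the first draw of $i$ in block $m$, rounded to $\delta\mathbb Z$. Set $D_m(i)=0$ if there is no such draw. Let $\nu$ be the empirical law of the $n$ paths $(D_m(i))_{m\le N}$.

For a path $(a_m)_{m\le N}$, define recursively $G_{jj}=1$ and

$$\begin{aligned}
\mathcal T_{mj}&=a_m\Big(\mathbf 1_{m=j}-\sum_{l=j}^{m-1}G_{m-1,l}\mathcal T_{lj}\Big),\\
G_{mj}&=G_{m-1,j}-\phi\sum_{l=j+1}^m\mathbb E_\nu[\mathcal T_{ml}]\,G_{l-1,j},\\
Q_{mm'}&=G_{m0}G_{m'0}+\phi\sum_{\substack{1\le j\le l\le m\\1\le j'\le l'\le m'}}G_{ml}G_{m'l'}\,\mathbb E_\nu[\mathcal T_{lj}\mathcal T_{l'j'}]\,Q_{j-1,j'-1}.
\end{aligned}\tag{9}$$

**Proposition 4.1** (Single-sample closure)**.** *For $X\in\mathcal X_d$ and fixed $T$, the ratio $e^{2\gamma T}\|\Phi_{0,T}\|^2/Q_{NN}$ tends to $1$ in probability as $d\to\infty$ and then $\delta\to0$, uniformly over environments. In the same limit,*

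$$\Lambda_T^{(d)}=-\gamma+\frac1{2T}\,\mathbb E_\mu\log\max\{Q_{NN},e^{-CT}\}+o(1).$$

So the edge $\Lambda=0$ is the point where the solution of (9) grows at rate $2\gamma$. System (9) has the usual DMFT form. What we need, and prove, is that it holds uniformly over data-dependent curvature.

The response kernel $G$ is absent from the closure in Anonymous (2026), which we do not use. It cannot be dropped in general. When $n<d$, a fixed fraction of a fresh tangent vector lies in $\ker X$ and decays only at the ridge rate. That closure predicts faster decay for logistic regression at small steps.

**Theorem 4.2** (Logistic regression and other strictly convex losses)**.** *Let $\gamma,\eta>0$, and let $\xi$ have a bounded density. Suppose that, uniformly in $i$ and $d$, the functions $\ell_i'$ and $\ell_i''$ are bounded and $\ell_i''$ has a positive lower bound on each compact interval.*

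*Then Assumption 2.3 holds and stationary laws exist. For a suitable $a_0$ and all $X\in\mathcal X_d$, every stationary law satisfies $\mathbb P_\mu(\mathcal E^c)=O(1/n)$.*

*In particular, Theorem 3.2, Corollary 3.3 and Proposition 4.1 apply to $\ell_i(u)=\log(1+e^{-y_iu})$ with arbitrary labels $y_i=\pm1$, at every learning rate and every $\phi>1$.*

*Remark 4.3* (Scope)*.* We treat batch size one and $\phi>1$. Logistic regression with an exactly constant step $\eta\ge4$ is not covered, because its Jacobians can be singular. Equation (8) allows $o(d)$ outlying exponents above $\Lambda$. The stationary curvature law is an input: we do not identify it with the long-time limit of the iterate DMFT, and we do not compute the sign of $\Lambda$ for a given loss.

## 5. Proof Roadmap and Technical Contributions

Gluing long windows with a little randomness goes back to Ledrappier & Young (1991). Here the randomness is the order of the draws. Non-resonance is used only to integrate logarithms.

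A sample drawn early, at time $t$, injects a perturbation that is propagated by $\Phi_{t,T}$. Two things could cancel this perturbation.

**Later draws of the same sample.** Their coefficients depend on the early draw, and we assume nothing about how. However, there are only about $T$ of them, so they can cancel only within the span of about $T$ matrices. Appendix B shows that the curve $t\mapsto\Phi_{t,T}$ is too rough to stay near any such span, whatever the coefficients are.

**Correlation between the frame and the data.** A net of frames has $e^{O(qd)}$ points, and the Gaussian estimate for one run is too weak for a union bound of that size. We therefore take many independent futures from the same frame. They probe almost orthogonal parts of $X$, so their failure probabilities multiply (Appendix C). Most futures are then good for every frame, and the futures all have the same law.

Appendix D turns these two facts into a lower bound on most singular values. Appendix E passes to volumes, and Appendix F proves the results of Section 4.

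## Impact Statement

This is a theoretical study of an idealized model. Its stability criterion has not been validated for practical training systems.

## References

Anonymous. Beyond the Hessian edge: The stochastic stability cocycle of mini-batch SGD. ICML submission, 2026.

Blumenthal, A., Xue, J., and Young, L.-S. Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. *Ann. of Math.*, 185, 2017.

Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

Celentano, M., Cheng, C., and Montanari, A. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.

Chemnitz, D. and Engel, M. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. *JMLR*, 26(134), 2025.

Clark, D. G. Lyapunov spectrum of random neural networks. arXiv:2610.12426, 2026.

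Fan, Z. and Wang, L. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.

Froyland, G., González-Tokman, C., and Quas, A. Hilbert space Lyapunov exponent stability. *Trans. Amer. Math. Soc.*, 2019. arXiv:1703.04841.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Hanin, B. and Paouris, G. Non-asymptotic results for singular values of Gaussian matrix products. *Geom. Funct. Anal.*, 31, 2021.

Ledrappier, F. and Young, L.-S. Stability of Lyapunov exponents. *Ergodic Theory Dynam. Systems*, 11, 1991.

Mendelson, S. Learning without concentration. *J. ACM*, 62, 2015.

Newman, C. M. The distribution of Lyapunov exponents: Exact results for random matrices. *Comm. Math. Phys.*, 103, 1986.

Nica, A. and Speicher, R. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

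Nishiyama, S. and Imaizumi, M. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320, 2026.

Paquette, C., Lee, K., Pedregosa, F., and Paquette, E. SGD in the large: Average-case analysis, asymptotics, and stepsize criticality. arXiv:2102.04396, 2021.

Sompolinsky, H., Crisanti, A., and Sommers, H. J. Chaos in random neural networks. *Phys. Rev. Lett.*, 61, 1988.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wang, H. A. and Dai, W. P. Full Lyapunov spectra of random neural networks, Part I: Finite-time and asymptotic theory. arXiv:2610.14922, 2026.

## A. Uniform Bounds and Discretization

### A.1. Conventions

The constants $C,c>0$ depend only on $\phi,A,a_0$, and subscripts show any further dependence. The factor $1-\gamma/n$ cancels in (5). We therefore set $\gamma=0$ until the end of the proof of Theorem 3.1.

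Whenever a property of $X$ has probability tending to one, we include it in $\mathcal X_d$ for large $d$. Only countably many such properties are needed, so a diagonal argument gives a single sequence $\mathcal X_d$.

Standard Gaussian matrix bounds (Vershynin, 2018) give a constant $\kappa=\kappa(\phi)\in(0,(1-1/\phi)/10)$ such that we may assume

$$|X|_{\rm op}\le C_X:=2+\sqrt\phi,\qquad \tfrac12\le|x_i|^2\le2,\qquad |X^\top z|^2\ge\tfrac12|z|^2\ \text{ if }|\operatorname{supp}z|\le2\kappa n.\tag{10}$$

We use three elementary facts repeatedly.

- For predictable terms $Y_i(t,\xi)$, their sum over the draws minus the compensator $\int\sum_i\mathbb E_\xi Y_i\,dt$ is a martingale. Its second moment is $\mathbb E\int\sum_i\mathbb E_\xi|Y_i|_{\rm F}^2\,dt$.
- A matrix $Y$ with $q$ columns has at most $q\|Y\|^2/u^2$ singular values above $u$.
- Singular values satisfy $\sigma_{i+j-1}(Y+Y')\le\sigma_i(Y)+\sigma_j(Y')$ and $\sigma_{i+j-1}(YY')\le\sigma_i(Y)\sigma_j(Y')$.

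### A.2. Moment Bounds

Let $V$ be a $q$-frame, with $1\le q\le d$. Put $Z_t=\Phi_{0,t}V$, $B_t=Z_t^\top Z_t$ and $\Psi_s(t)=\log\det(I+sB_t^{-1})$. By non-resonance, $B_t$ is almost surely invertible.

**Lemma A.1.**

1. *For integers $p\ge1$, $\mathbb E\sup_{u\le t}\operatorname{tr}B_u^p\le q\exp(C^pt)$.*
2. *$\mathbb E\sup_{u\le t}\Psi_1(u)\le Cq(1+t)$. For $0<s\le1/2$, $\mathbb E\Psi_s(t)\le Cq(1+t)^{3/2}/\sqrt{\log(1/s)}$.*
3. *For $T\ge1$, $\mathbb E(\log\|\Phi_{0,T}\|)_-^2\le CT^2$ and $\mathbb P(\|\Phi_{0,T}\|<e^{-CT})\le C/d$.*

*Proof.* A draw of $x=x_i$ changes $B$ to $B+\omega ww^\top$, where $w=Z^\top x$ and $\omega=a^2|x|^2-2a\in[-|x|^{-2},C]$.

(1) Expand the $p$-th power. Apart from $\operatorname{tr}B^p$, each term is a power of $\omega$ times $\prod_jx^\top(ZZ^\top)^{k_j}x$, with $\sum_jk_j=p$. By Hölder's inequality, the increment of $\operatorname{tr}B^p$ is at most $C^px^\top(ZZ^\top)^px$ in absolute value. Summing over $i$ gives $C^p\operatorname{tr}B^p$, and Grönwall's inequality applies.

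(2) Put

$$\varrho_i=w^\top B^{-1}w\le|x_i|^2,\qquad \beta_i=\varrho_i-w^\top(B+s)^{-1}w,\qquad N_s=\operatorname{tr}s(B+s)^{-1}\le q.$$

Then $\sum_i\varrho_i\le Cq$ and $\sum_i\beta_i\le CN_s$. The increment of $\Psi_s$ is $\log(1-\omega\beta_i/(1+\omega\varrho_i))$, which is positive only if $\omega<0$.

If $\varrho_i\le1/4$, the increment is at most $4\beta_i$. At most $Cq$ other samples remain. For them, $\omega<0$ implies $1+\omega\varrho_i\ge(1-a|x_i|^2)^2$. Non-resonance then bounds the mean positive increment by

$$A\int_0^\infty\log(1+2\beta_i/r^2)\,dr\le C\sqrt{\beta_i}.$$

By Cauchy–Schwarz, the positive increments have compensator rate at most $C\sqrt{qN_s}$. Taking $s=1$ proves the first bound.

Splitting the eigenvalues of $B$ at $\sqrt s$ gives $N_s\le q\sqrt s+2\Psi_1/\log(1/s)$. Hence $\mathbb EN_s(t)\le Cq(1+t)/\log(1/s)$. Integrating the rate, with $\Psi_s(0)\le qs$, proves the second bound.

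(3) We have $\|\Phi_{0,T}\|\ge|\det\Phi_{0,T}|^{1/d}$. Also, $-\log|\det\Phi_{0,T}|$ is at most the sum of $(\log|1-a|x_i|^2|)_-$ over the draws. By non-resonance, both the compensator of this sum and the variance of its martingale part are at most $CnT$. Apply Chebyshev's inequality. □

**Lemma A.2.** *For large $T$, with probability at least $1-2e^{-T}-C/d$,*

$$\|\Phi_{0,T}\|\ge e^{-CT},\qquad \min_{t\le\tau}\|\Phi_{t,T}\|\ge e^{-CT/\log T}\|\Phi_{0,T}\|.$$

*Proof.* Take $p=\lfloor c\log T\rfloor$, so that $C^p\tau\le T$. By Lemma A.1 and Markov's inequality, with the stated probability the first bound holds, together with

$$\operatorname{tr}(\Phi_{0,T}^\top\Phi_{0,T})^2\le e^{CT}d,\qquad \sup_{t\le\tau}\operatorname{tr}(\Phi_{0,t}^\top\Phi_{0,t})^p\le e^{2T}d.$$

Let $\Pi$ project onto the right singular vectors of $\Phi_{0,t}$ with singular values above $L$. Its rank is at most $e^{2T}L^{-2p}d$. Splitting $\Phi_{0,T}=\Phi_{t,T}\Phi_{0,t}(I-\Pi)+\Phi_{0,T}\Pi$ gives

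$$\|\Phi_{0,T}\|^2\le L^2\|\Phi_{t,T}\|^2+e^{CT}L^{-p}.$$

With $L=e^{C'T/p}$ and $C'$ large, the last term is at most half of the left side. □

### A.3. Block Discretization

Let $D_m$ be the diagonal matrix with the entries $D_m(i)$ of Section 4. Define $v_0=V$ and

$$z_m=D_mXv_{m-1},\qquad v_m=v_{m-1}-X^\top z_m,\qquad \hat\Phi_m=(I-X^\top D_NX)\cdots(I-X^\top D_{m+1}X).\tag{11}$$

All these matrices have operator norm at most $C_N$.

**Lemma A.3.** *We have $\mathbb E\|\Phi_{0,T}V-v_N\|^2\le C_T\delta$ and $\mathbb E\|\Phi_{m\delta,T}-\hat\Phi_m\|^2\le C_T\delta$. For $h\le1$, $\mathbb E\max_{m\delta\le h}\|v_m-V\|^2\le Ch$.*

*Proof.* Suppose a $d\times q$ process $Y$ jumps by $-x_if_i$ at a draw of $i$, where $f_i(t,\xi)$ is a predictable row vector. Doob's inequality and (10) give

$$\mathbb E\sup_{u\le t}\|Y_u-Y_0\|^2\le\frac{C(1+t)}q\int_0^t\mathbb E\sum_i|f_i|^2\,du.\tag{12}$$

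This applies to $Z$. It also applies to the interpolation of $v$ that has $f_i=\hat a\,x_i^\top v_{m-1}$ in block $m$. Here $\hat a$ is the rounded coefficient, or zero if $i$ was already drawn in the block. Grönwall's inequality bounds both second moments by $C_T$. Then (12) gives the last claim, and also $\mathbb E\|Z_t-Z_{(m-1)\delta}\|^2\le C_T\delta$ within block $m$.

For the difference of the two processes,

$$f_i=a\,x_i^\top(Z_{t-}-Z_{(m-1)\delta})+a\,x_i^\top(Z_{(m-1)\delta}-v_{m-1})+(a-\hat a)\,x_i^\top v_{m-1}.$$

Given the history before the block, $(a-\hat a)^2$ has mean at most $C\delta$. So (12) and Grönwall's inequality prove the first claim. The second is the case $V=I$, started at time $m\delta$. □

## B. Roughness of the Backward Cocycle

### B.1. A Scale-Free Small-Ball Estimate

The next lemma uses the double-sample argument of Vapnik and Chervonenkis, in the spirit of Mendelson (2015). We need Warren's bound: $M\ge D$ quadratic polynomials in $D$ real variables have at most $(16eM/D)^D$ sign patterns (Goldberg & Jerrum, 1995).

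**Lemma B.1.** *Let $g_1,\dots,g_M$ be i.i.d. $\mathcal N(0,I_d/d)$. Let $A_i:\mathbb R^D\to\mathbb R^d$ be fixed linear maps, with $D\le M$, and let $u=1/K$ for an integer $K$. Call $g_i$ small for $\omega$ if $|g_i^\top A_i\omega|<u|A_i\omega|/\sqrt d$. Then*

$$\mathbb P(\text{all }g_i\text{ are small for some common }\omega)\le2\Big(\frac{16eM}{uD}\Big)^D(3u)^M.$$

*Proof.* Add $K-1$ independent copies of each $g_i$. Given an $\omega$ as in the statement, each copy is small with probability at most $u$. So with probability at least $1/2$, at most $2M$ copies are small.

Now condition on the $M$ unordered groups. They admit at most $(16eMK/D)^D$ patterns of smallness. Consider a pattern with $k_i$ small members in group $i$ and $\sum_ik_i\le3M$. All the originals are small in this pattern with probability $\prod_i(k_i/K)\le(3u)^M$. □

Take $D=\lfloor(1/\phi+2\kappa)n\rfloor$ and $M=\lceil(1/\phi+3\kappa)n\rceil$. The bound is then at most $C^nu^{\kappa n}$. Fix $u=u(\phi)$ so that it is at most $8^{-n}$.

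As a first application, let every $A_i$ be the coordinate projection onto $\mathbb R^d$, and take a union bound over sets of $M$ samples. For every vector, fewer than $M$ samples are then small. We may therefore assume

$$\sum_{i\in I}x_ix_i^\top\succeq cI_d\qquad\text{whenever }|I|\ge(1-5\kappa)n.\tag{13}$$

### B.2. Distance from Low-Dimensional Subspaces

Let $\mathcal H$ be $\mathbb R^{d\times d}$ with inner product $\langle Y,Y'\rangle=\operatorname{tr}(Y^\top Y')/d$. Its norm is $\|\cdot\|$.

**Proposition B.2.** *There are integers $\tau,C_0$ and a constant $\varepsilon_0\in(0,\kappa)$, depending only on $\phi$, with the following property. For $T\ge\tau$, put $h_0=1/(C_0T)$, $t_l=lh_0$ and $J=\tau/h_0-1$. On $\mathcal E$, outside an event of probability $o(1)$ uniformly over environments,*

$$\sum_{l=0}^J\operatorname{dist}(\Phi_{t_l+s,T},\mathcal S)^2\ge c\min_{t\le\tau}\|\Phi_{t,T}\|^2\tag{14}$$

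*for all $s\in[0,h_0]$ and all subspaces $\mathcal S\subset\mathcal H$ of dimension at most $2T$.*

*Proof.* Only draws in $[0,\tau]$ are considered. Draw $m$ has time $r_m$, index $i_m$ and coefficient $a_m$.

**Step 1: the clocks.** Choose $\tau$ with $e^{-\tau}<\kappa$. Choose $R$ so that, with probability tending to one, the samples drawn more than $R$ times account for at most $\kappa n/5$ draws. Put $\varepsilon_0=\kappa/(10R\tau)$.

Let $S_0$ consist of the samples that have any of the following:

- more than $R$ draws;
- a draw with $|a_m|<a_0$;
- two draws within $h_0$ of each other;
- a draw within $h_0$ of $0$ or $\tau$.

While (4) holds, draws with $|a_m|<a_0$ occur at rate at most $\varepsilon_0n$. For large $C_0$, the law of large numbers therefore gives the following on $\mathcal E$, outside probability $o(1)$. There are at most $2\tau n$ draws, and at most $\kappa n$ samples are never drawn. Every interval of length $h_0$ contains at most $2h_0n$ draws. The set $S_0$ accounts for at most $3\kappa n/5$ draws.

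**Step 2: two Gaussian estimates.** In this step the clocks are fixed and $X$ is random.

Let $L_{mm'}=x_{i_m}^\top x_{i_{m'}}\mathbf 1\{r_{m'}>r_m\}$, indexed by the draws of samples drawn at most $R$ times. For unit vectors $f,f'$, we have $f^\top Lf'=\sum_{ij}H_{ij}x_i^\top x_j$ with $|H|_{\rm F}\le R$ and $|\operatorname{tr}H|\le R$. By the Hanson–Wright inequality, this exceeds $(1+t)R$ in absolute value with probability at most $2e^{-cdt}$, for $t\ge1$. A union bound over two nets of size $9^{Rn}$ gives $|L|_{\rm op}\le C$.

Next, for a set $S$ of samples that accounts for at most $\kappa n$ draws, consider all paths

$$\tilde w(t)=w_0-\sum_{m:\,r_m>t,\ i_m\in S}z_mx_{i_m},\qquad w_0\in\mathbb R^d,\ z_m\in\mathbb R.$$

They form a linear family with at most $D$ parameters, determined by the rows in $S$. Choose one draw for each drawn sample $i\notin S$, and let $A_i$ evaluate the path at that draw. Apply Lemma B.1 with a union bound over $S$ and over sets of $M$ samples. For every such $S$ and every path, at least $(1-2\kappa)n-M\ge5\kappa n$ of the chosen draws then satisfy

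$$|x_{i_m}^\top\tilde w(r_m)|\ge u|\tilde w(r_m)|/\sqrt d.\tag{15}$$

Neither estimate involves the environment. By Fubini's theorem, both hold with conditional probability $1-o(1)$ for $X\in\mathcal X_d$.

**Step 3: no orbit is driven by few samples.** Fix $g\in\mathbb R^d$ and let $w(t)=\Phi_{t,T}^\top g$. Then

$$w(t)=w(\tau)-\sum_{r_m>t}z_mx_{i_m},\qquad z_m=a_mx_{i_m}^\top w(r_m).$$

Suppose that $|w(r_m)|\ge W$ for all but $\kappa n$ draws. Let $S\supset S_0$ account for at most $\kappa n$ draws. We claim that

$$\sigma^2:=\sum_{m:\,i_m\notin S}z_m^2\ge cW^2.\tag{16}$$

Let $\tilde w$ keep only the terms of $w$ with $i_m\in S$. Then $|w(t)-\tilde w(t)|\le C\sigma$ for all $t$. Since $|a_m|\ge a_0$ outside $S$ and $|L|_{\rm op}\le C$,

$$\sum_{m:\,i_m\notin S}|x_{i_m}^\top\tilde w(r_m)|^2\le C\sigma^2.$$

By (15), the left side is at least $4\kappa nu^2(W-C\sigma)_+^2/d$. This proves (16).

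**Step 4: increments leave every small subspace.** Let $\mathcal U\subset\mathbb R^d$ have dimension at most $2T$. Let $P$ project onto the orthogonal complement of $\{x_i:i\in S_0\}$, and let $(e_j)$ be an orthonormal basis of $P\mathcal U$. For $1\le l\le J$, let $I_l$ be the set of samples outside $S_0$ that are drawn in $(t_{l-1}+s,t_l+s]$. Each is drawn there exactly once.

The increment $\Delta_l=w(t_l+s)-w(t_{l-1}+s)$ satisfies $P\Delta_l=PX^\top z^{(l)}$, where $z^{(l)}$ is supported on $I_l$ and lists the corresponding $z_m$. Applying (10) on $I_l\cup S_0$, and then Cauchy–Schwarz, gives

$$\operatorname{dist}(\Delta_l,\mathcal U)^2\ge\big(\tfrac12-\beta_l\big)|z^{(l)}|^2,\qquad \beta_l=\sum_j\sum_{i\in I_l}(x_i^\top e_j)^2.$$

Since $\sum_l\beta_l\le2TRC_X^2$, at most $8TRC_X^2$ indices have $\beta_l>1/4$. Their samples account for at most $16TR^2C_X^2h_0n$ draws, which is at most $\kappa n/5$ for large $C_0$. Add these samples to $S_0$ to form $S$. Then (16) yields

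$$4\sum_{l=0}^J\operatorname{dist}(w(t_l+s),\mathcal U)^2\ge\sum_{l=1}^J\operatorname{dist}(\Delta_l,\mathcal U)^2\ge\frac{\sigma^2}4\ge cW^2.\tag{17}$$

**Step 5: from vectors to matrices.** Take $g$ to be an independent standard Gaussian vector. Every matrix $Y\neq0$ satisfies $\mathbb P_g(|Y^\top g|^2\le\epsilon|Y|_{\rm F}^2)\le\sqrt{e\epsilon}$. By Markov's inequality, the hypothesis of Step 3 holds with probability at least $1/2$ for $W^2=cd\min_{t\le\tau}\|\Phi_{t,T}\|^2$.

Apply (17) to $\mathcal U=\{Y^\top g:Y\in\mathcal S\}$. Since $\mathbb E_g\operatorname{dist}(w(t),\mathcal U)^2\le d\operatorname{dist}(\Phi_{t,T},\mathcal S)^2$, averaging over $g$ proves (14). □

## C. A Gaussian Estimate Uniform over Frames

The decomposition below is a form of Gaussian conditioning (Bolthausen, 2014). We apply it to many futures at once.

Fix $N$ and $\beta,\chi\in(0,1)$. Let $\mathcal V_q$ be a $\chi$-net of the $q$-frames in operator norm, of size at most $(3/\chi)^{qd}$. Let $\mathbb D\subset[-C,C]$ be finite.

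A *configuration* consists of a frame $V\in\mathcal V_q$ and, for each $\alpha=1,\dots,k$, diagonal matrices $D_m^\alpha$ ($m\le N$) and $M_j^\alpha$ ($j\le N2^N$) with entries in $\mathbb D$. Define $v_m^\alpha,z_m^\alpha,\hat\Phi_m^\alpha$ by (11). Let $y^\alpha$ be the horizontal concatenation of the matrices $M_j^\alpha XV$.

Recursively, let the columns of $O_\alpha$ be the left singular vectors of $(I-P_{<\alpha})y^\alpha$ with singular values at least $\chi$. Here $P_\alpha=O_\alpha O_\alpha^\top$ and $P_{<\alpha}=\sum_{\alpha'<\alpha}P_{\alpha'}$. Finally, set

$$\psi^\alpha=\sum_{m=1}^N\hat\Phi_m^\alpha\otimes P_\alpha z_m^\alpha:\ \mathbb R^q\to\mathcal H\otimes\mathbb R^n.$$

**Lemma C.1.** *There are $k$ and $\rho_0$, depending on $N,\beta,\chi$, and $q_0$, depending also on $|\mathbb D|$, such that the following holds with probability tending to one over $X$.*

*For every $q\in[q_0,\rho_0d]$ and every configuration, all but $\beta k$ indices $\alpha$ admit an orthogonal projection $\Pi$ and a matrix $Y$ such that:*

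1. *$\|\Pi v_N^\alpha-Y\|\le C_N\sum_{\alpha'\ne\alpha}\sum_m\|O_{\alpha'}^\top z_m^\alpha\|$;*
2. *$Y^\top Y-(\psi^\alpha)^\top\psi^\alpha$ has at most $\beta q$ eigenvalues below $-C_N\chi$.*

*Proof.* Fix a configuration and condition on $XV$. This determines $O=[O_1,\dots,O_k]$. Put

$$W_\alpha=O_\alpha^\top X(I-VV^\top),\qquad W=O^\top X(I-VV^\top),\qquad X^0=X-OW.$$

The matrices $W_\alpha$ are independent of one another and of $X^0$. Their rows are i.i.d. $\mathcal N(0,(I-VV^\top)/d)$. Condition also on $X^0$, and assume $|X^0|_{\rm op}\le2C_X$, which (10) implies.

**Step 1: the part that is linear in $W_\alpha$.** Fix $\alpha$ and omit it from $D,v,z$. Let $\Phi^0_m$ be $\hat\Phi_m$ with $X$ replaced by $X^0$. Substituting $X=X^0+OW$ into (11) gives the identity

$$v_N=\Phi^0_0V-\sum_m\Phi_m^0\big(W^\top O^\top z_m+(X^0)^\top D_mOWv_{m-1}\big).$$

Let $\Pi$ project off the ranges of $\Phi_0^0V$ and of all the matrices $\Phi_m^0(X^0)^\top D_mO$. It is fixed by the conditioning and has corank at most $C_Nkq$. For coefficient arrays $f=(f_m)$, define

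$$\Gamma f=\sum_m\Pi\Phi^0_mW_\alpha^\top f_m,\qquad Y=-\Gamma\big((O_\alpha^\top z_m)_m\big).$$

On (10), the identity gives conclusion 1.

**Step 2: concentration.** The conditional mean of $\Gamma^\top\Gamma$ is $K^0\otimes I$, where $K^0$ is the Gram matrix in $\mathcal H$ of the matrices $\Pi\Phi_m^0(I-VV^\top)$. On (10), these differ from the $\hat\Phi_m$ by matrices of rank at most $C_Nkq$ and operator norm at most $C_N$. So for small $\rho_0$, $K^0$ is within $\chi$ in operator norm of the Gram matrix $K$ of the $\hat\Phi_m$.

Let $j=\lceil\beta q\rceil$, and let $f$ be a coefficient matrix with $j$ orthonormal columns. The map $W_\alpha\mapsto|\Gamma f|_{\rm F}$ is $C_N$-Lipschitz in the Frobenius norm. For large $d$, Gaussian concentration gives

$$\mathbb P\Big(|\Gamma f|_{\rm F}<(\mathbb E|\Gamma f|_{\rm F}^2)^{1/2}-\chi\sqrt j\Big)\le e^{-2c_N\chi^2jd}.$$

Such matrices $f$ have a $\chi$-net in operator norm of size $(3/\chi)^{C_Nqj}$. Call $\alpha$ *bad* if the displayed event occurs at some point of this net. For small $\rho_0$, this has probability at most $e^{-c_N\chi^2jd}$.

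If $\alpha$ is not bad and (10) holds, then $|\Gamma|_{\rm op}\le C_N$. Every such $f$ then satisfies

$$\operatorname{tr}f^\top(\Gamma^\top\Gamma-K\otimes I)f\ge-C_N\chi j.$$

Hence $\Gamma^\top\Gamma-K\otimes I$ has fewer than $j$ eigenvalues below $-C_N\chi$. Conjugating by $(O_\alpha^\top z_m)_m$, whose operator norm is at most $C_N$, gives conclusion 2.

**Step 3: the union bound.** The events that $\alpha$ is bad are conditionally independent. So at least $\beta k$ of them occur with probability at most $2^k\exp(-c_N\chi^2\beta^2kqd)$.

There are at most $(3/\chi)^{qd}|\mathbb D|^{C_Nkn}$ configurations. Choose $k$ with $c_N\chi^2\beta^2k\ge\log(3/\chi)+2$. For large $q_0$, the total failure probability on (10) is at most $\sum_{q\ge q_0}e^{-qd}$. □

## D. Fresh Noise from a Short Window

Let $\pi_m(i)\subset\{m+1,\dots,N\}$ be the set of blocks after $m$ in which $i$ is drawn. These sets are independent across $i$ and independent of the history through block $m$. Write $p_{m\pi}=\mathbb P(\pi_m(i)=\pi)$. For a window $[0,h]$, define

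$$\omega_{m\pi}=\operatorname{dist}\big(\hat\Phi_m,\operatorname{span}\{\hat\Phi_j:j\in\pi\}\big),\qquad \omega_m=\sum_\pi p_{m\pi}\omega_{m\pi},\qquad \Omega=\delta\sum_{m=1}^{h/\delta}\omega_m.$$

**Proposition D.1.** *Fix $T\ge1$, $\beta,\upsilon\in(0,1)$ and $0<h\le\beta^3$. For every sufficiently small $\delta$ with $h/\delta\in\mathbb N$, there are $q_0,\rho_0$ such that the following holds for large $d$.*

*Take any environment, any $N$ with $h\le N\delta\le T$, and any $q$-frame $V$ with $q\in[q_0,\rho_0d]$. With probability at least $1-C\beta$, either (4) fails at some time in $[0,h]$, or all but $C\beta q$ singular values of $\Phi_{0,N\delta}V$ are at least $c\Omega-\upsilon$.*

*Proof.* The claim is trivial when $\Omega<\upsilon$, so we work on $\{\Omega\ge\upsilon\}$.

We choose parameters in this order: $\delta$; then $\chi$; then $k$ from Lemma C.1; then a threshold $\zeta$; then $q_0$ and $\rho_0$. Only finitely many $N$ occur for each $\delta$. Call a random matrix with $q$ columns *negligible* if these choices can make $\mathbb E\|\cdot\|^2$ smaller than any constant prescribed in advance. For any fixed $c'>0$, outside an event of probability $\beta$, a negligible matrix has at most $\beta q$ singular values above $c'\Omega$.

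By Lemma A.3, $\Phi_{0,N\delta}V-\hat\Phi_0V$ is negligible. Replacing $V$ by a nearest point of $\mathcal V_q$ changes $\hat\Phi_0V$ by at most $C_N\chi$. We may therefore assume $V\in\mathcal V_q$ and study $v_N$.

**Step 1: test matrices.** Put $u_i=V^\top x_i$ and $\mathcal L=\{i:|u_i|^2\le\zeta\}$. At most $Cq/\zeta\le\kappa n$ samples lie outside $\mathcal L$.

Let $\bar a_i(t)$ be the mean over $\xi$ of the rounded coefficient of sample $i$ at time $t$. Set

$$\mu_m(i)=D_m(i)-\int_{\text{block }m}\mathbf 1\{i\text{ not yet drawn in the block}\}\,\bar a_i(t)\,dt.$$

For fixed $m$, these are the terminal values of bounded martingales. They are mutually orthogonal because no two of them jump together. Let $\hat\mu_m(i)$ be $\mu_m(i)$ rounded toward zero to $\sqrt\zeta\,\mathbb Z$. For $m\le h/\delta$, define

$$y_{m\pi}=\operatorname{diag}\big(\mathbf 1\{i\in\mathcal L,\ \pi_m(i)=\pi\}\,\hat\mu_m(i)\big)XV.$$

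Let $U$ be a matrix with $n$ rows that is determined by the history before block $m$ and by independent runs. Then

$$\mathbb E|U^\top y_{m\pi}|_{\rm F}^2\le C\zeta\,\mathbb E|U|_{\rm F}^2.\tag{18}$$

Without rounding, this follows from orthogonality and $|u_i|^2\le\zeta$. Rounding changes $U^\top y_{m\pi}$ by at most $C\sqrt\zeta\,|U|_{\rm F}$ in Frobenius norm.

**Step 2: independent futures.** Run the environment $k$ times independently from the frame $V$. The matrices $D_m$ and the diagonals in $y_{m\pi}$, padded with zero matrices, form a configuration. The finite set $\mathbb D$ depends only on $\delta$, $\zeta$ and $A$.

Apply (18) to run $\alpha$, first with $U=[O_1,\dots,O_{\alpha-1}]$ and then with $U=z_m^{\alpha'}$ for $\alpha'\ne\alpha$. This gives

$$\mathbb E|P_{<\alpha}y^\alpha|_{\rm F}^2\le C_Nk\zeta q,\qquad \mathbb E|(y^\alpha)^\top z_m^{\alpha'}|_{\rm F}^2\le C_N\zeta q.$$

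By the definition of $O_\alpha$,

$$|O_\alpha^\top z_m^{\alpha'}|_{\rm F}\le\chi^{-1}\big(|(y^\alpha)^\top z_m^{\alpha'}|_{\rm F}+C_N|P_{<\alpha}y^\alpha|_{\rm F}\big),$$

$$\|y^\alpha_{m\pi}-P_\alpha y^\alpha_{m\pi}\|\le\chi+\|P_{<\alpha}y^\alpha_{m\pi}\|.$$

Thus the error in Lemma C.1(1) is negligible. So is $y^\alpha_{m\pi}-P_\alpha y^\alpha_{m\pi}$, even after multiplication by $C_N$.

At most $\beta k$ indices are ever exceptional in Lemma C.1. Hence some fixed $\alpha$ is exceptional with probability at most $\beta$. Run $\alpha$ has the law of the original run, so we work with it and drop the index. It remains to bound the singular values of $\psi$ from below.

**Step 3: a dual certificate.** Let $e_{m\pi}\in\mathcal H$ be the unit vector along the component of $\hat\Phi_m$ orthogonal to $\operatorname{span}\{\hat\Phi_j:j\in\pi\}$. Set $e_{m\pi}=0$ if that component vanishes. Put $\Upsilon=\sum_{m,\pi}e_{m\pi}\otimes y_{m\pi}$.

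If $i$ is drawn $n_i$ times in $[0,h]$, then $\sum_m|\hat\mu_m(i)|\le C(n_i+h)$. Therefore

$$\mathbb E\|\Upsilon\|^2\le Ch.\tag{19}$$

By Step 2, up to a negligible matrix,

$$\Upsilon^\top\psi=\sum_{m,\pi,m'}\langle e_{m\pi},\hat\Phi_{m'}\rangle\;y_{m\pi}^\top z_{m'}.$$

The scalar coefficients depend on the whole future. This causes no difficulty, because they are bounded by $C_N$ and we estimate each matrix factor separately.

*Terms with $m'>m$ vanish.* If $m'\in\pi$, the coefficient is zero. If $m'\notin\pi$, the matrices $y_{m\pi}$ and $z_{m'}$ are supported on disjoint rows.

*Terms with $m'<m$ are negligible*, by (18) with $U=z_{m'}$.

*For $m'=m$*, the coefficient is $\omega_{m\pi}$, and

$$y_{m\pi}^\top z_m=\sum_{i\in\mathcal L}\mathbf 1\{\pi_m(i)=\pi\}\,\hat\mu_m(i)D_m(i)\,u_ix_i^\top v_{m-1}.$$

We make three replacements, each with mean squared error at most $C_N\zeta$ in $\|\cdot\|$. First, replace $\hat\mu$ by $\mu$. Second, replace the independent indicators by their mean $p_{m\pi}$. Third, replace the remaining sum over first draws by its compensator. The last two bounds use $\sum_{i\in\mathcal L}|u_i|^2|x_i^\top v_{m-1}|^2\le C_N\zeta q$.

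At a first draw with rounded coefficient $\hat a$, we have $\mu_m(i)D_m(i)=\hat a^2+O(\delta)$. The result of the replacements is therefore $p_{m\pi}V^\top X^\top\Delta_mXv_{m-1}$, where $\Delta_m$ is diagonal and

$$\Delta_m(i)=\int_{\text{block }m}\mathbf 1\{i\in\mathcal L\text{, not yet drawn in the block}\}\big(\mathbb E_\xi\hat a^2+O(\delta)\big)\,dt.$$

Clearly $|\Delta_m|_{\rm op}\le C\delta$. With probability $1-o(1)$, each block contains at most $\kappa n$ draws. If (4) also holds, then at each time the indicator equals one and $|\hat a|\ge a_0/2$ for all but $3\kappa n$ samples. By (13), $X^\top\Delta_mX\succeq c\delta I$ for small $\delta$.

Write $v_{m-1}=V+(v_{m-1}-V)$ and sum over $m$ and $\pi$. Up to a negligible matrix,

$$\Upsilon^\top\psi=B^{(0)}+B^{(1)},\qquad B^{(0)}\succeq c\Omega I,\qquad \|B^{(1)}\|\le C\Omega\max_{m\delta\le h}\|v_m-V\|.$$

**Step 4: singular values.** Recall that $h\le\beta^3$. By Lemma A.3 and (19), outside probability $C\beta$ we have $\|B^{(1)}\|\le C\beta\Omega$ and $\|\Upsilon\|\le\beta$.

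So all but $C\beta q$ singular values of $\Upsilon^\top\psi$ are at least $c\Omega/2$. Since $\Upsilon$ has at most $\beta^2q$ singular values above $1$, the same conclusion holds for $\psi$. With smaller $c$, Lemma C.1(2) transfers it to $Y$, because $C_N\chi$ is small compared with $\upsilon^2$. Lemma C.1(1) transfers it to $\Pi v_N$, and hence to $v_N$ and $\Phi_{0,N\delta}V$. □

## E. Proofs of the Main Theorems

### E.1. Proof of Theorem 3.1

Take $\beta=T^{-7}$, $h=\beta^3$ and $\upsilon=e^{-T^2}$. Let $h_0$, $t_l$ and $J\le CT$ be as in Proposition B.2. For large $T$ we have $h\le h_0$.

Choose $\delta$ dividing $h$ and $h_0$, and small enough for Proposition D.1. By Lemma A.3, we may also require that

$$\delta\sum_{m\delta\le\tau}\|\hat\Phi_m-\Phi_{m\delta,T}\|\le\upsilon\tag{20}$$

with probability at least $1-\beta$.

Let $V_l$ be a frame spanning the range of $\Phi_{0,t_l}V$. Apply Proposition D.1 to $\Phi_{t_l,T}V_l$, conditionally on the history up to $t_l$. Let $\Omega_l$ be the corresponding value of $\Omega$.

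Let $\mathcal G$ be the event that $\mathcal E$ and (20) hold, together with these $J+1$ conclusions and those of Lemma A.2 and Proposition B.2. For large $d$,

$$\mathbb P(\mathcal G^c)\le CT^{-6}+\mathbb P(\mathcal E^c).$$

**Step 1: one window is good.** Let $\pi\subset\{1,\dots,N\}$ be an independent random set that contains each block with probability $1-e^{-\delta}$, independently. Put $\mathcal S_\pi=\operatorname{span}\{\hat\Phi_j:j\in\pi\}$. Its dimension is at most $2T$ with probability at least $1/2$.

Enlarging a span decreases the distance to it. So on $\mathcal G$, (14) and (20) give

$$\sum_{l=0}^J\Omega_l\ge\delta\sum_{s\in\{\delta,2\delta,\dots,h\}}\mathbb E_\pi\sum_{l=0}^J\operatorname{dist}\big(\hat\Phi_{(t_l+s)/\delta},\mathcal S_\pi\big)\ge ch\min_{t\le\tau}\|\Phi_{t,T}\|-\upsilon.$$

By Lemma A.2, there is an index $l$ for which all but $C\beta q$ singular values of $\Phi_{t_l,T}V_l$ are at least $e^{-CT/\log T}\|\Phi_{0,T}\|$.

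**Step 2: the remaining singular values.** Put $s=e^{-T^5}$. Let $\Psi_s^{(l)}$ be the functional of Lemma A.1 for $\Phi_{t_l,T}V_l$, and set

$$\mathcal R=\frac1{2q}\Big(\sup_{t\le\tau}\Psi_1(t)+\sum_{l=0}^J\Psi_s^{(l)}\Big).$$

By Lemma A.1(2), $\mathbb E\mathcal R\le C+CJT^{3/2}T^{-5/2}\le C$. Every $\sigma>0$ satisfies

$$\log\sigma\ge\tfrac12\log\max(\sigma^2,s)-\tfrac12\log(1+s/\sigma^2).$$

Also, $\operatorname{vol}(\Phi_{0,T}V)=\operatorname{vol}(\Phi_{0,t_l}V)\operatorname{vol}(\Phi_{t_l,T}V_l)$ and $\log\operatorname{vol}(\Phi_{0,t}V)\ge-\Psi_1(t)/2$. Write $g=\log\|\Phi_{0,T}\|$. Using the good index on $\mathcal G$, and $l=0$ on $\mathcal G^c$, we obtain

$$g-\frac1q\log\operatorname{vol}(\Phi_{0,T}V)\le\frac{CT}{\log T}+\mathcal R+\big(C\beta+\mathbf 1_{\mathcal G^c}\big)\Big(g_++\frac{T^5}2\Big).$$

By Lemma A.1(1), $\mathbb E(g-T^2)_+\le\mathbb Ee^{2g-2T^2}\le1$. The right side above is nonnegative, so taking expectations proves (5). □

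### E.2. Proof of Theorem 3.2 and Corollary 3.3

Write $\bar\lambda_q=(\lambda_1+\dots+\lambda_q)/q$. We have $|\bigwedge^q\Phi|_{\rm op}\ge\operatorname{vol}(\Phi V)$. Dividing (6) by $KT$ and letting $K\to\infty$ gives the lower bound in (7), because $T^4\,\mathbb P_{\mu_d}(\mathcal E^c)\to0$.

The arithmetic–geometric mean inequality gives $|\bigwedge^q\Phi|_{\rm op}^{2/q}\le(d/q)\|\Phi\|^2$. With subadditivity, this proves the upper bound in (7), for all $T$ and all $q\le d$. Lemma A.1 bounds $\Lambda_T^{(d)}$ on both sides.

For $\rho\le\rho_0(T)$, the two bounds give

$$\Lambda_T-\frac C{\log T}\le\liminf_d\bar\lambda_{\lfloor\rho d\rfloor}\le\limsup_d\bar\lambda_{\lfloor\rho d\rfloor}\le\liminf_{T'\to\infty}\Lambda_{T'}.$$

Letting $T\to\infty$ shows that $\Lambda$ exists and that (8) holds for the averages $\bar\lambda$. The inequalities $2\bar\lambda_{2q}-\bar\lambda_q\le\lambda_q\le\bar\lambda_q$ then give (8).

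The bound on $\lambda_1$ and parts 1 and 3 of the corollary follow from (8). For part 2, the upper bound in (7) with $T=1$ gives $\sum_{j\le\rho d}(\lambda_j)_+\le C_\gamma\rho\log(1/\rho)\,d$ for small $\rho$. The other exponents contribute at most $d(\lambda_{\lfloor\rho d\rfloor})_+$. Let $d\to\infty$ and then $\rho\to0$. □

## F. Single-Sample Closure and Logistic Specialization

### F.1. Proof of Proposition 4.1

First fix deterministic diagonals $D_m$, and put $H_m=X^\top D_mX$. Wick's formula gives the compound free Poisson moments (Nica & Speicher, 2006):

$$\mathbb E_X\frac1d\operatorname{tr}(H_{m_1}\cdots H_{m_r})=\sum_{\sigma\in NC(r)}\ \prod_{b\in\sigma}\Big(\phi\,\mathbb E_\nu\prod_{j\in b}a_{m_j}\Big)+o(1).$$

The sum is over non-crossing partitions, and the error is uniform over bounded diagonals.

Let $F_{j,m}=(I-H_m)\cdots(I-H_{j+1})$. Let $G_{mj}$ and $Q_{mm'}$ be the values that the non-crossing sum assigns to $F_{j,m}$ and $F_{0,m'}^\top F_{0,m}$. We check that they satisfy (9).

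Consider a part of a partition that occupies the factors $j=m_1<\dots<m_r=m$. The factors between its consecutive elements contribute $G_{m_{s+1}-1,m_s}$. Summing over all such parts, with signs, gives $-\phi\,\mathbb E_\nu\mathcal T_{mj}$. Conditioning on the part that contains $H_m$ gives the equation for $G$.

In $F_{0,m'}^\top F_{0,m}$, the parts that meet both products are nested. If there are none, the contribution is $G_{m0}G_{m'0}$. Otherwise, let the innermost one run from $j$ to $l$ in one product and from $j'$ to $l'$ in the other. It contributes $\phi\,\mathbb E_\nu[\mathcal T_{lj}\mathcal T_{l'j'}]$. Its inside contributes $G_{ml}G_{m'l'}$, and its outside contributes $Q_{j-1,j'-1}$. This is (9).

On the set $|X|_{\rm op}\le C_X$, the function $X\mapsto\|\hat\Phi_0\|^2$ is $C_Nd^{-1/2}$-Lipschitz in the Frobenius norm. A bounded Lipschitz extension has the same mean up to $o(1)$. It deviates from its mean by $\epsilon$ with probability at most $2e^{-c_N\epsilon^2d^2}$.

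There are only $e^{C_{N,\delta}n}$ rounded arrays. So for $X\in\mathcal X_d$, we have $\|\hat\Phi_0\|^2-Q_{NN}\to0$ uniformly over all of them.

Lemma A.3 replaces $\hat\Phi_0$ by the true product, and the weight-decay factor tends to $e^{-\gamma T}$. Lemma A.1(1) and (3) supply the lower bound and the uniform integrability needed for the ratio and the logarithms. □

### F.2. Proof of Theorem 4.2

Constants may now depend on $\gamma$, $\eta$ and the bounds on the losses. Assumption 2.3 follows from the bound on $\ell_i''$ and the bounded density of $\xi$.

Each step satisfies $|\theta'|\le(1-\gamma/n)|\theta|+C$. So a ball of radius $Cn$ is invariant and absorbing. The chain is Feller, so stationary laws exist, and all of them are supported in this ball.

Let $Y_t=|\theta_t|^2/n$. Since $\ell_i'$ is bounded and $\sum_i|x_i^\top\theta|\le Cn\sqrt Y$, the drift of $Y$ is at most

$$-\gamma Y+C\sqrt Y+C\le-\gamma Y/2+C_1.$$

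Its squared jumps have compensator rate at most $C(1+Y^2)/n$. Applying stationarity to $Y^2$ gives $\mathbb E_\mu Y^2\le C$.

Extend the process to negative times, and let $M$ be the martingale part of $Y$. Variation of constants gives

$$Y_t\le\frac{2C_1}\gamma+\int_{-\infty}^te^{-\gamma(t-s)/2}\,dM_s.$$

By Doob's inequality, $\sup_{0\le t\le\tau}Y_t\le2C_1/\gamma+1$ outside probability $C/n$.

On this event, at each time in $[0,\tau]$, at most $Cn/R^2$ samples have $|x_i^\top\theta_t|>R$. Choose $R$ with $C/R^2\le\varepsilon_0$. Then choose $a_0>0$ with $2a_0\le\eta\,\ell_i''(u)$ for all $i$ and all $|u|\le R$. This gives (4) on $[0,\tau]$, so $\mathbb P_\mu(\mathcal E^c)\le C/n$. □
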